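# Learning DNF with Representation-Specific Queries: Arbitrary Distributions and One-Bit Answers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yang, Blum and Carbonell showed that DNF formulas can be learned in polynomial time under the uniform distribution if the learner may ask how many terms two of its examples both satisfy. They asked whether the uniform distribution is necessary, and whether the count can be replaced by one bit saying if the examples share any term.

We settle the first question. With counts, every $t$-term DNF on $n$ variables is learnable in polynomial time under *every* distribution. The algorithm uses $O((nt+\log(1/\delta))/\epsilon)$ examples, which is optimal, and $O(nt^2)$ queries.

For one-bit answers under the uniform distribution, we learn every unate DNF in polynomial time, and every DNF in time $\mathrm{poly}(n)\,(t/\epsilon)^{O(\log\log(t/\epsilon))}$. If the one-bit question may be asked about three examples, every DNF is learnable in polynomial time.

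**Keywords:** Learning DNF, PAC Learning, Similarity Queries, Span Programs, Fourier Analysis

## 1. INTRODUCTION

Suppose a manufacturer wants to predict from sensor readings whether a device will fail. There are many failure mechanisms, each triggered by a conjunction of conditions, and several may be active at once. The target is therefore a DNF formula. A technician may be unable to describe the mechanisms, yet able to inspect two failed devices and say whether they share a fault, or how many faults they share. This help is available only for real devices, and only during training.

Yang, Blum and Carbonell [YBC13] introduced a model of such help. Their main theorem [YBC13, Theorem 3.3] says that DNF is learnable in polynomial time when the examples are uniform and the expert reports exact counts. Their two open questions ask whether either condition can be relaxed. In this paper we remove the first condition entirely, and then study how far the second can be weakened.

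### 1.1 Model

The target is a formula $f=T_1\vee\dots\vee T_t$ on $\{0,1\}^n$. Formulas take values in $\{0,1\}$, and the learner knows an upper bound on $t$. For a conjunction $C$, let $\mathrm{var}(C)$ be its set of variables and $|C|$ their number. A DNF is *unate* if no variable occurs with both signs.

The learner receives independent labeled examples from a distribution $D$. About examples *in its sample*, it may ask one of two types of query:

- a *numerical query* returns $K(x,y)=\sum_j T_j(x)T_j(y)$;
- a *boolean query* returns $k(x,y)=\bigvee_j T_j(x)T_j(y)$.

More generally, an *$r$-ary boolean query* asks whether some term is satisfied by all of $r$ given examples. As in [YBC13], the arguments need not be distinct. A query involving a negative example has answer zero, so it never needs to be asked. There are no membership queries.

With probability at least $1-\delta$, the learner must output a classifier $h$ with $\Pr_{x\sim D}[h(x)\ne f(x)]\le\epsilon$. The classifier must be efficiently evaluable without queries. As in [YBC13, Theorem 3.3], it need not be a DNF.

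We assume $\epsilon\le1/8$, and $\log$ is to base two. It suffices to prove success with probability $2/3$. One can then run the learner $O(\log(1/\delta))$ times with accuracy $\epsilon/2$ and select a classifier using fresh labeled examples.

### 1.2 Related Work

From labeled examples alone, DNF is learnable under the uniform distribution in quasi-polynomial time [Ver90]. Under arbitrary distributions it is not learnable in polynomial time, assuming the hardness of refuting random $k$-SAT [DS16]. Under the uniform distribution, polynomial time is possible with membership queries [Jac97] or with examples from a random walk [BMOS05].

For numerical queries and arbitrary distributions, [YBC13] learn formulas in which only polynomially many different sets of terms can be satisfied by an example. This covers $O(\log n)$ terms, $O(\log n)$ relevant variables, or $O(1)$ satisfied terms per example. They also show that boolean queries, and counts that are accurate only to a factor $1\pm1/\mathrm{poly}(n)$, do not help under arbitrary distributions.

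For boolean queries and the uniform distribution, they learn $2^{O(\sqrt{\log n})}$-term DNF to constant accuracy. They also reduce the general problem to learning monotone DNF from random examples. With Feldman's monotone learner [Fel12], this gives time $\mathrm{poly}(n)\,(t/\epsilon)^{O(\log(t/\epsilon))}$. Foroughmand-Araabi and Goliaei [FG26] recently proved a superpolynomial statistical-query lower bound for monotone DNF under the uniform distribution. Hence no statistical-query subroutine can make that reduction polynomial.

The closest result to our general boolean bound is due to Awasthi, Feldman and Kanade [AFK13]. They obtain the same $\log\log$ exponent using membership queries within logarithmic distance of the sample. Other models that expose part of the target's representation include restriction access [DRWY12] and Boix-Adserà's distillation of decision trees from linear representations [Boi24].

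We use several known techniques. Reconstructing a DNF from its large Fourier coefficients is due to Kalai, Samorodnitsky and Teng [KST09] and Feldman [Fel12]. Growing candidate parities one variable at a time appears in [BF02, BMOS05, AFK13, YBC13]. The classifier in Section 4 is essentially a span program [KW93], and its mistake bound follows the analysis of closure algorithms [HSW92].

### 1.3 Our Results

The table gives running times for $t,1/\epsilon\le\mathrm{poly}(n)$. The third column lists the best earlier results that we know of.

| Queries and distribution | Target | Earlier | This paper |
|---|---|---|---|
| numerical pairs, arbitrary | any DNF | polynomial for subclasses only | polynomial (Theorem 4.4) |
| boolean pairs, uniform | unate DNF | $n^{O(\log n)}$ | polynomial (Theorem 3.3) |
| boolean pairs, uniform | any DNF | $n^{O(\log n)}$ | $n^{O(\log\log n)}$ (Theorem 3.6) |
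| boolean triples, uniform | any DNF | $n^{O(\log n)}$ | polynomial (Theorem 5.1) |

Theorem 4.4 contains the main theorem of [YBC13] and answers their open question on numerical queries. Its algorithm intersects subspaces that can be computed from the query answers, and it never identifies a term.

The other three theorems use only one-bit answers. The observation behind Theorems 3.3 and 5.1 is that the similarity function $k$ is itself a DNF. For a unate target its large Fourier coefficients are easy to locate, so we can learn $k$ and recover $f$ from it.

We do not fully answer the question on boolean queries. For pairs and non-unate targets, our bound is polynomial only when $t,1/\epsilon\le n^{O(1/\log\log n)}$.

## 2. HARDNESS RESULTS

We first record two limits. The first shows that the sample size in Theorem 4.4 is optimal.

**THEOREM 2.1.** *Let $n\ge4$, $t\le2^{\lfloor n/2\rfloor}$ and $\delta\le1/100$. Learning $t$-term DNF under arbitrary distributions requires $\Omega((nt+\log(1/\delta))/\epsilon)$ examples, however many numerical queries are made.*

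PROOF. Use the first $\lfloor n/2\rfloor$ variables as an address, and fix $t$ distinct addresses. Consider formulas whose $j$-th term requires address $j$ together with an arbitrary monotone conjunction of the remaining variables. For positive $x$ and $y$, the value $K(x,y)$ is 1 if their addresses agree and 0 otherwise. So the learner can answer its own queries.

This class shatters the $t\lceil n/2\rceil$ points that have one of the fixed addresses and exactly one zero among the remaining variables. By [EHKV89], when $\epsilon\le1/8$ and $\delta\le1/100$, learning a class of VC dimension $d\ge2$ requires $\Omega((d+\log(1/\delta))/\epsilon)$ examples. □

The second shows that our polynomial-time boolean results need an assumption on the distribution. It is the reduction of [YBC13, Theorem 2.1] with longer groups.

**THEOREM 2.2.** *Fix $r\ge2$. If monotone DNF is learnable in polynomial time under arbitrary distributions with $r$-ary boolean queries, then DNF is learnable in polynomial time under arbitrary distributions without queries.*

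PROOF. Introducing a variable for each negated literal makes the target monotone. Concatenate groups of $m=\lceil c\,t^r\ln(2nt)\rceil$ independent examples, making each group all positive or all negative with equal probability. The groups are labeled by the OR of $m$ copies of the target. Answer "yes" to every query on positive groups.

Some term is satisfied by at least a $1/t$ fraction of the positive examples. Hence a given tuple of positive groups fails to share a term with probability at most $(1-t^{-r})^m\le(2nt)^{-c}$. For a large constant $c$, a union bound over the polynomially many tuples shows that all our answers are correct with high probability.

The learner therefore distinguishes positive groups from negative groups. Such a group learner yields a weak learner [KLV94], and hence a PAC learner [Sch90]. □

## 3. LEARNING DNF UNDER THE UNIFORM DISTRIBUTION

In this section all points are uniform and all queries are boolean pairwise queries. Write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat g(S)=\mathbb E[g\chi_S]$. A satisfiable conjunction $C$ has $\hat C(S)=\pm2^{-|C|}$ if $S\subseteq\mathrm{var}(C)$, and $\hat C(S)=0$ otherwise. In particular, $\sum_S|\hat C(S)|=1$.

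We need two elementary facts. First, inclusion–exclusion gives

$$f(x)=\sum_C\alpha_C\,C(x),\qquad k(x,y)=\sum_C\alpha_C\,C(x)C(y), \tag{1}$$

with the *same* integers $\alpha_C$ in both sums. Here $C$ ranges over the satisfiable conjunctions of nonempty sets of target terms. We use these sums only in the analysis.

Second, random landmarks cover most of the target, as in [YBC13]. Let $\mu_j=\mathbb E[T_j]$. For independent $x,z_1,\dots,z_m$,

$$\Pr\Big[f(x)\ne\bigvee_{a\le m}k(x,z_a)\Big]\le\sum_j\mu_j(1-\mu_j)^m\le\frac tm. \tag{2}$$

### 3.1 A useful subroutine: Learning a DNF from a list of its large coefficients

The following lemma is a version of results in [KST09, Fel12]. We include a proof along Feldman's lines.

It uses the Kushilevitz–Mansour algorithm [KM93] (see also [Fel12]). Given the ability to evaluate $p:\{0,1\}^N\to[0,1]$, that algorithm runs in time $\mathrm{poly}(N,1/\theta,\log(1/\delta))$. With probability $1-\delta$ it returns a sparse table $b$ such that $|b(S)-\hat p(S)|\le\theta$ for all $S$. We apply it only to our own hypotheses.

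**LEMMA 3.1.** *Let $g$ be a DNF with at most $t$ terms on $N$ variables. Put $w=\lceil\log(8t/\epsilon)\rceil$ and $\theta=\epsilon/(100t)$. Suppose we are given uniform random examples of $g$ and a list $\mathcal L$ containing every $S$ with $|S|\le w$ and $|\hat g(S)|\ge\theta$. Then, with probability $0.99$, we can learn $g$ to error $\epsilon$ in time $\mathrm{poly}(N,t,1/\epsilon,|\mathcal L|)$.*

PROOF. Estimate the coefficients on $\mathcal L$ to within $\theta$, and estimate all others by zero. This gives a table $a$ with $|a(S)-\hat g(S)|\le\theta$ whenever $|S|\le w$.

Start with $p=0$ and repeat the following. Compute the table $b$ for $p$. If some $S$ with $|S|\le w$ has $|a(S)-b(S)|>3\theta$, let $\sigma$ be the sign of $a(S)-b(S)$, and replace $p$ by $p+\sigma\theta\chi_S$ truncated to $[0,1]$. Otherwise stop. We evaluate $p$ by replaying the updates.

At an update we have $\sigma(\hat g(S)-\hat p(S))>\theta$. So $\mathbb E[(g-p)^2]$ falls by more than $2\theta^2-\theta^2=\theta^2$, and truncation cannot increase it. There are therefore at most $1/\theta^2$ updates. We choose the confidence parameters so that all estimates are accurate with probability $0.99$.

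At the end, $|\hat g(S)-\hat p(S)|\le5\theta$ for all $|S|\le w$. A term $T$ of $g$ with $|T|\le w$ then satisfies
$$\mathbb E[T(1-p)]=\mathbb E[T(g-p)]\le5\theta.$$
A longer term satisfies $\mathbb E[T(1-p)]\le2^{-w}$. Since $|g-p|=2g(1-p)-(g-p)$ and $g\le\sum_T T$,
$$\mathbb E|g-p|\le2t\max(5\theta,2^{-w})+5\theta\le\epsilon/2.$$
Rounding $p$ at $1/2$ gives error at most $\epsilon$. □

### 3.2 Learning unate DNF from boolean pairwise queries

The function $k$ is a $t$-term DNF on $2n$ variables. Two fresh examples and one query provide a uniform labeled example of it. Write
$$\hat k(S,S')=\mathbb E[k(x,y)\chi_S(x)\chi_{S'}(y)],\qquad R(S)=\sum_{S'}\hat k(S,S')^2.$$
By Parseval's identity, $\sum_S R(S)\le1$ and
$$R(S)=\mathbb E_y\Big[\big(\mathbb E_x\,k(x,y)\chi_S(x)\big)^2\Big]=\mathbb E_{x,x',y}\big[k(x,y)\,k(x',y)\,\chi_S(x)\chi_S(x')\big]. \tag{3}$$
Thus $R(S)$ can be estimated with pairwise queries, and it is large for only a few sets. The next lemma shows that these sets lead to every large coefficient of $k$.

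**LEMMA 3.2.** *If $f$ is unate, then $R(U)\ge\hat k(S,S')^2$ for every $U\subseteq S\cup S'$.*

PROOF. Each variable has the same sign in every conjunction in (1). So there are $s_1,\dots,s_n\in\{-1,1\}$, not depending on $C$, such that $\hat C(S)=2^{-|C|}\prod_{i\in S}s_i$ whenever $S\subseteq\mathrm{var}(C)$. By (1),
$$|\hat k(S,S')|=\Big|\sum_{C:\ S\cup S'\subseteq\mathrm{var}(C)}\alpha_C4^{-|C|}\Big|.$$
This depends only on $V=S\cup S'$. For $U\subseteq V$ we get $R(U)\ge\hat k(U,V)^2=\hat k(S,S')^2$. □

**THEOREM 3.3.** *Under the uniform distribution, unate $t$-term DNF is learnable with boolean pairwise queries in time $\mathrm{poly}(n,t,1/\epsilon,\log(1/\delta))$.*

PROOF. Put $m=\lceil40t/\epsilon\rceil$, $\eta=\epsilon/(40m)$ and $\theta=\eta/(100t)$. We build a family $\mathcal A$ of sets, beginning by examining the empty set.

To examine $U$, estimate $R(U)$ to within $\theta^2/4$ using (3) and fresh examples. If the estimate is at least $3\theta^2/4$, add $U$ to $\mathcal A$ and examine each set $U\cup\{i\}$ that has not yet been examined.

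While the estimates are accurate, every member of $\mathcal A$ has $R(U)\ge\theta^2/2$, so $|\mathcal A|\le2/\theta^2$. We abort if this bound is exceeded. Thus at most $1+2n/\theta^2$ sets are examined. By Hoeffding's inequality, polynomially many examples make all the estimates accurate with probability $0.99$.

Suppose $|\hat k(S,S')|\ge\theta$. By Lemma 3.2, every subset of $S\cup S'$ passes the test when it is examined. By induction on size, all these subsets enter $\mathcal A$. Hence $\mathcal A\times\mathcal A$ lists every coefficient of $k$ of magnitude at least $\theta$. Lemma 3.1, applied to $k$ with accuracy $\eta$, now gives a classifier $\tilde k$ that differs from $k$ on at most an $\eta$ fraction of all pairs.

Finally, draw fresh uniform strings $z_1,\dots,z_m$ and output
$$h(x)=\bigvee_{a\le m}\tilde k(x,z_a).$$
By (2), the expected error of $h$ is at most $t/m+m\eta\le\epsilon/20$. By Markov's inequality, the error exceeds $\epsilon$ with probability at most $1/20$. □

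### 3.3 Learning general DNF from boolean pairwise queries

The proof of Lemma 3.2 breaks down when variables occur with both signs, so here we search for the large coefficients of $f$ itself. Let $x^Z$ be $x$ with the coordinates in $Z$ flipped. We cannot ask for $f(x^Z)$. For small $Z$, however, we will be able to determine $k(x,x^Z)$, which equals 1 exactly when some term satisfied by $x$ has no variable in $Z$. Define
$$d_S(x)=\sum_{Z\subseteq S}(-1)^{|Z|}\,k(x,x^Z).$$
The next two lemmas show that $d_S$ detects every subset of a set with a large coefficient, and that it detects few sets in total.

**LEMMA 3.4.** *If $S\subseteq U$, then $\Pr_x[d_S(x)\ne0]\ge2^{-|S|}\,|\hat f(U)|$.*

PROOF. The product $C(x)C(x^Z)$ equals $C(x)$ if $Z\cap\mathrm{var}(C)=\emptyset$, and is zero otherwise. Substituting (1) gives
$$d_S(x)=\sum_C\alpha_C\,C(x)\sum_{Z\subseteq S\setminus\mathrm{var}(C)}(-1)^{|Z|}=\sum_{C:\ S\subseteq\mathrm{var}(C)}\alpha_C\,C(x).$$
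Each conjunction omitted from the last sum misses a variable of $U$, and so has $\hat C(U)=0$. Therefore $\widehat{d_S}(U)=\hat f(U)$. The claim follows because $|d_S|\le2^{|S|}$. □

The counting lemma is in the spirit of Mansour's bound for narrow DNF [Man95], but has a direct proof.

**LEMMA 3.5.** *Suppose every term satisfied by $x$ has at most $W$ literals, where $W\ge1$. Then, for every $s$, at most $(2W)^s$ sets $S$ of size $s$ have $d_S(x)\ne0$.*

PROOF. The case $s=0$ is trivial. Let $z$ be the indicator vector of $Z$, and put $B(z)=1-k(x,x^Z)$. This is a monotone CNF, with a clause $\bigvee_{i\in\mathrm{var}(T)}z_i$ for each term $T$ satisfied by $x$. For $S\ne\emptyset$, Möbius inversion shows that the coefficient of $\prod_{i\in S}z_i$ in the multilinear polynomial for $B$ is $\pm d_S(x)$.

It therefore suffices to show that a monotone CNF of width at most $W$ has at most $(2W)^s$ monomials of degree $s$. We use induction on $s$. The claim is clear if $s=0$ or $B$ is constant. Otherwise take a clause, say $z_1\vee\dots\vee z_r$ with $1\le r\le W$. Then
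$$B=\sum_{j=1}^r z_j\prod_{l<j}(1-z_l)\cdot B_j,$$
where $B_j$ is the monotone CNF obtained by setting $z_1=\dots=z_{j-1}=0$ and $z_j=1$.

Every monomial of $B$ is thus $\prod_{i\in A}z_i$ times a monomial of $B_{\max A}$, for some nonempty $A\subseteq\{1,\dots,r\}$. By induction, the number of monomials of degree $s$ is at most
$$\sum_{a=1}^s\binom Wa(2W)^{s-a}\le(2W)^s\Big(\big(1+\tfrac1{2W}\big)^W-1\Big)\le(2W)^s.\qquad\square$$

**THEOREM 3.6.** *Under the uniform distribution, $t$-term DNF is learnable with boolean pairwise queries in time*
$$\mathrm{poly}(n,\log(1/\delta))\cdot(t/\epsilon)^{O(\log\log(t/\epsilon))}.$$
*The numbers of examples and queries are polynomial in $n$, $t$, $1/\epsilon$ and $\log(1/\delta)$.*

PROOF. Take $w$ and $\theta$ as in Lemma 3.1. Call $S$ *needed* if it is contained in some $U$ with $|U|\le w$ and $|\hat f(U)|\ge\theta$. By Parseval's identity there are at most $2^w/\theta^2$ needed sets. Put
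$$m=\Big\lceil\frac{2^w}\theta\ln\frac{40\cdot2^w}{\theta^2}\Big\rceil,\qquad W=\lceil\log(40tm)\rceil=O(\log(t/\epsilon)).$$
Draw a sample $X$ of size $m$ and a sample $Y$ of size $\lceil2^{W+w}\ln(40t(2n+1)^w)\rceil$. Query all pairs in $X\times Y$. Each of the following fails with probability at most $1/40$.

1. For every needed $S$, some $x\in X$ has $d_S(x)\ne0$. This follows from Lemma 3.4 and a union bound.
2. No $x\in X$ satisfies a term with more than $W$ literals. The failure probability here is at most $tm2^{-W}$.
3. Every satisfiable conjunction consisting of a target term of at most $W$ literals and at most $w$ further literals is satisfied by some $y\in Y$. There are at most $t(2n+1)^w$ such conjunctions, each of probability at least $2^{-W-w}$.

Assume all three hold. We claim that for $x\in X$ and $|Z|\le w$,
$$k(x,x^Z)=1\iff\text{some }y\in Y\text{ differs from }x\text{ on all of }Z\text{ and has }k(x,y)=1.$$
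If such a $y$ exists, the term it shares with $x$ avoids $Z$, so $x^Z$ satisfies that term. Conversely, suppose $x$ satisfies a term $T$ that avoids $Z$. By item 2, $|T|\le W$. By item 3, some $y\in Y$ satisfies $T$ and differs from $x$ on all of $Z$. This proves the claim, so we can compute $d_S(x)$ for any $x\in X$ and $|S|\le w$.

Let $\mathcal L_0=\{\emptyset\}$. For $s=1,\dots,w$, form all sets $S$ obtained by adding one variable to a member of $\mathcal L_{s-1}$. Put $S$ in $\mathcal L_s$ if $d_S(x)\ne0$ for some $x\in X$.

Needed sets are closed under taking subsets, so by item 1 they all appear. By item 2 and Lemma 3.5, $|\mathcal L_s|\le m(2W)^s$, and we abort if this bound is exceeded. The search takes time $\mathrm{poly}(n,t/\epsilon)\,(2W)^w$, which is within the claimed bound.

Now apply Lemma 3.1 with $\mathcal L=\bigcup_s\mathcal L_s$. One fresh sample of size $O(\theta^{-2}\log(2|\mathcal L|))$ suffices to estimate all the listed coefficients, so the total sample size is polynomial. □

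**COROLLARY 3.7.** *Under the uniform distribution, DNF with $n^{O(1/\log\log n)}$ terms is learnable to error $n^{-O(1/\log\log n)}$ in polynomial time with boolean pairwise queries.*

For comparison, [YBC13, Theorem 3.9] allows $2^{O(\sqrt{\log n})}$ terms and constant error.

## 4. LEARNING DNF UNDER GENERAL DISTRIBUTIONS: POSITIVE RESULTS

We turn to numerical queries. Following [YBC13], the *profile* of $x$ records which terms it satisfies. We view it as a vector
$$\varphi(x)=(T_1(x),\dots,T_t(x))\in\mathbb R^t,$$
so that $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$. There may be exponentially many distinct profiles, but they span a space of dimension at most $t$. Our method uses only the linear relations among them.

### 4.1 Methods

#### 4.1.1 The Profile Span Method

Let $P$ be a finite set of positive examples. For each coordinate $i$ and bit $b$, define
$$V=\mathrm{span}\{\varphi(y):y\in P\},\qquad V_{i,b}=\mathrm{span}\{\varphi(y):y\in P,\ y_i=b\}.$$
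For any $x\in\{0,1\}^n$, let
$$I_P(x)=\bigcap_{i=1}^nV_{i,x_i}.$$
The classifier $h_P$ outputs 1 on $x$ exactly when $I_P(x)\ne\{0\}$. The bits of $x$ serve only to select the subspaces, so the profile of $x$ is not needed.

The *profile span method* starts with $P=\emptyset$ and reads the examples in order. It adds an example $x$ to $P$ whenever $f(x)=1$ and $h_P(x)=0$.

**LEMMA 4.1.** *If $v\in I_P(x)$ and $T_j(x)=0$, then $v_j=0$. In particular, $h_P\le f$ everywhere.*

PROOF. The term $T_j$ contains a literal that is false at $x$, say on variable $i$. Every $y$ with $y_i=x_i$ also falsifies $T_j$. So coordinate $j$ vanishes on all of $V_{i,x_i}$. If $f(x)=0$, this applies to every $j$, and $I_P(x)=\{0\}$. □

**LEMMA 4.2.** *Starting from $P=\emptyset$, one can add an example $x$ with $\varphi(x)\notin I_P(x)$ at most $(n+1)t$ times.*

PROOF. Consider the potential
$$\Phi=\dim V+\sum_{i=1}^n\dim(V_{i,0}\cap V_{i,1}).$$
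It starts at zero and never exceeds $(n+1)t$. No summand decreases when $P$ grows. We show that each addition increases some summand.

This is clear if $\dim V$ increases. Otherwise, choose $i$ with $\varphi(x)\notin V_{i,x_i}$. Adding $x$ increases $\dim V_{i,x_i}$. Since $V=V_{i,0}+V_{i,1}$, we have
$$\dim(V_{i,0}\cap V_{i,1})=\dim V_{i,0}+\dim V_{i,1}-\dim V,$$
so this summand increases. □

#### 4.1.2 Computing the Spans from Queries

**LEMMA 4.3.** *With at most $t+1$ numerical queries per addition to $P$, we can maintain a description of $h_P$ that can be evaluated without queries. Updates and evaluations take time $\mathrm{poly}(n,t,|P|)$.*

PROOF. We maintain examples $y_1,\dots,y_r\in P$ whose profiles form a basis of $V$. We store their invertible Gram matrix $G=(K(y_a,y_b))_{a,b}$, and the coordinates in this basis of every profile from $P$.

When $x$ is added, query $K(x,x)$ and the vector $q=(K(x,y_a))_{a\le r}$. The orthogonal projection of $\varphi(x)$ onto $V$ has coordinates $G^{-1}q$. The squared distance from $\varphi(x)$ to $V$ is
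$$K(x,x)-q^\top G^{-1}q.$$
If this is zero, store the coordinates $G^{-1}q$. Otherwise append $x$ to the basis, extend $G$ with the answers just received, and pad the old coordinate vectors with a zero.

By Cramer's rule, each stored coordinate is a ratio of determinants of integer matrices of order at most $t$ with entries at most $t$. It therefore has polynomial bit length. In these coordinates we have a spanning set for each $V_{i,b}$, from which we compute linear equations defining it. To evaluate $h_P(x)$, combine the equations for $V_{1,x_1},\dots,V_{n,x_n}$ and test for a nonzero solution. All of this is exact rational linear algebra and takes polynomial time. □

### 4.2 Positive Results

**THEOREM 4.4.** *Under every distribution, $t$-term DNF is learnable with numerical pairwise queries in time $\mathrm{poly}(n,t,1/\epsilon,\log(1/\delta))$. The learner uses*
$$m=\Big\lceil\frac{2(n+1)t+8\ln(1/\delta)}\epsilon\Big\rceil$$
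*examples and at most $(n+1)t(t+1)$ queries, and its classifier has no false positives. On any sequence of examples, even an adversarial one, it makes at most $(n+1)t$ prediction mistakes.*

PROOF. Run the profile span method. By Lemma 4.1, every mistake occurs on a positive example $x$ with $I_P(x)=\{0\}$. Such an $x$ has $\varphi(x)\ne0$, so $\varphi(x)\notin I_P(x)$. Lemma 4.2 then bounds the number of mistakes by $M=(n+1)t$. Lemma 4.3 gives the bounds on time and queries.

It remains to bound the error. Let $e_j$ be the error of $h_P$ after $j$ random examples. The subspaces only grow and $h_P\le f$, so $e_j$ is nonincreasing.

Let $\xi_j=1$ if example $j$ causes a mistake or if $e_{j-1}\le\epsilon$, and let $\xi_j=0$ otherwise. Conditioned on any history, $\xi_j=1$ with probability at least $\epsilon$. Hence $\sum_{j\le m}\xi_j$ stochastically dominates a binomial variable with parameters $m$ and $\epsilon$.

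If $e_m>\epsilon$, this sum equals the number of mistakes, which is at most $M\le\epsilon m/2$. By the Chernoff bound,
$$\Pr[e_m>\epsilon]\le\Pr[\mathrm{Bin}(m,\epsilon)\le\epsilon m/2]\le e^{-\epsilon m/8}\le\delta.\qquad\square$$

A small change lets us also predict the expert's answers on unseen examples.

**COROLLARY 4.5.** *Under every distribution, with the same number of examples and in polynomial time, we can construct a function $\tilde K$ that is efficiently evaluable without queries and has the following property. With probability $1-\delta$, there is a set $A$ with $D(A)\ge1-\epsilon$ such that $\tilde K(x,x')=K(x,x')$ for all $x,x'\in A$.*

PROOF. Let $\tilde\varphi(x)$ be the orthogonal projection of the all-ones vector $\mathbf 1$ onto $I_P(x)$, and put $\tilde K(x,x')=\langle\tilde\varphi(x),\tilde\varphi(x')\rangle$. We can compute these in the basis of Lemma 4.3, because we know $G$ and $\langle\mathbf 1,\varphi(y_a)\rangle=G_{aa}$.

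By Lemma 4.1, $\mathbf 1-\varphi(x)$ is orthogonal to $I_P(x)$. So $\tilde\varphi(x)$ is also the projection of $\varphi(x)$ onto $I_P(x)$. Consequently,
$$\varphi(x)\in I_P(x)\iff\tilde\varphi(x)=\varphi(x)\iff\tilde K(x,x)=K(x,x).$$

Query $K(x,x)$ for each positive example, and add $x$ to $P$ whenever the last equality fails. By Lemma 4.2 there are at most $(n+1)t$ additions. The set $A=\{x:\varphi(x)\in I_P(x)\}$ contains all negative points and only grows, and an addition occurs exactly when the example lies outside $A$. The Chernoff argument of Theorem 4.4 therefore applies with $1-D(A)$ in place of the error. □

## 5. MORE POWERFUL QUERIES

Boolean queries on polynomially many examples at once suffice to learn DNF under every distribution [YBC13, Theorem 5.1]. By Theorem 2.2, constant arity does not help in that generality. Under the uniform distribution, however, arity three is enough, because one argument can be used to make the target unate.

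**THEOREM 5.1.** *Under the uniform distribution, $t$-term DNF is learnable with 3-ary boolean queries in time $\mathrm{poly}(n,t,1/\epsilon,\log(1/\delta))$.*

PROOF. For an example $z$, let $f_z$ be the OR of the target terms that $z$ satisfies. All its literals agree with $z$, so $f_z$ is unate. The query on $(z,x,y)$ is exactly the boolean pairwise query on $(x,y)$ for the formula $f_z$, and the query on $(z,x,x)$ returns the label $f_z(x)$. We can therefore run the algorithm of Theorem 3.3 on $f_z$.

Draw $m=\lceil40t/\epsilon\rceil$ examples $z_1,\dots,z_m$. By (2) and Markov's inequality, with probability at least $19/20$ the function $\bigvee_a f_{z_a}$ differs from $f$ on at most an $\epsilon/2$ fraction of the cube.

Using fresh examples, learn each $f_{z_a}$ to error $\epsilon/(2m)$ with failure probability $1/(20m)$. With probability at least $9/10$, the OR of the resulting classifiers has error at most $\epsilon$. □

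## 6. OPEN QUESTIONS

- Can the $\log\log$ factor in Theorem 3.6 be removed? This is what remains of the question in [YBC13] on boolean queries. Theorems 3.3 and 5.1 remove it for unate formulas and for triples.
- Can Theorem 4.4 be achieved with a polynomial-size DNF as the hypothesis? Our classifier certifies that some term is satisfied without exhibiting one.
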